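\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand\KB{\mathrm{KB}}
\newcommand\DB{\mathrm{DB}}
\newcommand\B[1]{\mathbf{B}_{#1}}
\newcommand\UP{\mathsf{UP}}
\newcommand\gnd{\mathsf{gnd}}
\newcommand\lev{\mathsf{lev}}
\newcommand\sat{\mathrel{|\joinrel\approx}}
\newcommand\fn[1]{\mathrm{#1}}
\newcommand\cc[1]{\textup{\textsf{#1}}}
\newcommand\step[1]{\par\smallskip\noindent\emph{#1.}\ }
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{The Complexity of First-Order Limited Belief Reasoning:\\ One Variable versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logics of limited belief bound an agent's reasoning by a \emph{belief level}, the number of nested case splits it may make.
Chen, Saffidine, and Schwering proved that quantifier-free reasoning is \cc{PSPACE}-complete when the level is part of the input, and left the first-order case open.

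We settle that case for knowledge bases of universally quantified clauses and queries without belief operators.
With the level in binary, the problem remains \cc{PSPACE}-complete if each clause and the query use at most one variable.
It becomes \cc{EXPSPACE}-complete as soon as either side may use two, although classical entailment with two variables is in \cc{co-NEXPTIME}.
For two-variable instances of length $m$ and any fixed $0<\varepsilon<1/2$, it is \cc{EXPSPACE}-hard even to distinguish queries believed at level $2^{m^{\varepsilon}}$ from queries not believed at level $2^{m^{1-\varepsilon}}$.
We also classify the problem for unary and constant levels, and give parameterized results.
\end{abstract}

\section{Introduction}

An agent that believes every consequence of a first-order knowledge base has an undecidable set of beliefs.
Logics of \emph{limited belief} replace this idealization by a weaker notion that can be computed.

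In the approach begun by Liu, Lakemeyer, and Levesque \cite{LLL}, and later extended to function symbols \cite{LL16,Sch}, every query comes with a \emph{belief level} $k$.
Level $0$ offers only unit propagation and subsumption.
Each further level allows one more case split on the value of a term.
For example, take the knowledge base
\[
\fn{told}(\fn{Ann})=1 \;\land\; \forall x\forall y\,\bigl(\fn{boss}(x)=y\land \fn{told}(x)=1\supset \fn{told}(y)=1\bigr).
\]
At level $2$ the agent believes that the boss of Ann's boss has been told.
It splits $\fn{boss}(\fn{Ann})$, and for each possible value $n$ it splits $\fn{boss}(n)$.
The second term may concern an individual whom neither the knowledge base nor the query mentions.

Schwering \cite{Sch} showed that such reasoning is decidable at every level.
For the earlier logic of \cite{LLL}, Liu and Levesque \cite{LiuL} proved tractability when the level and the number of variables are fixed.
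Later work develops tractable logics with other semantics \cite{LL19,LL20,LL26}, which we do not treat.
Plaisted \cite{Pla} classified related problems about bounded first-order resolution proofs.

The work closest to ours is by Chen, Saffidine, and Schwering \cite{CSS}.
They proved that the \emph{quantifier-free} problem is \cc{PSPACE}-complete when the level is input and \cc{AW[P]}-complete when it is a parameter, and they proposed first-order quantification as the next case to study.
We know of no later completeness result for that case.

\subsubsection*{Contribution}

We extend the logic of \cite{CSS} by Schwering's quantifier rules and classify the resulting problem.
Knowledge bases are conjunctions of universally quantified clauses, and queries are first-order sentences without belief operators.
Table~\ref{tab} summarizes our main result, Theorem~\ref{thm:main}.
The \cc{PSPACE}-completeness theorem of \cite{CSS} is the case $u=v=0$.

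\begin{table}[t]
\centering
\caption{Limited Belief Reasoning under bounds on the number $u$ of variables per clause of the knowledge base and the number $v$ of variables in the query. The suffix ``-c'' means complete.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Bound on $u$ & Bound on $v$ & $k$ constant & $k$ unary & $k$ binary\\
\midrule
$0$ or $1$ & $0$ or $1$ & in \cc{PTIME} & \cc{PSPACE}-c & \cc{PSPACE}-c\\
\multicolumn{2}{l}{both finite, at least one $\ge2$} & in \cc{PTIME} & \cc{PSPACE}-c & \cc{EXPSPACE}-c\\
finite & none & \cc{PSPACE}-c & \cc{PSPACE}-c & \cc{EXPSPACE}-c\\
none & any & \cc{EXPTIME}-c & \cc{EXPTIME}-c & \cc{EXPSPACE}-c\\
\bottomrule
\end{tabular}
\end{table}

The main work lies in the last column.
Let $m$ be the length of the knowledge base and query, and fix $0<\varepsilon<1/2$.
\begin{itemize}
\item With \emph{one} variable, a query that is believed at some level is believed at level $3m^3$ (Theorem~\ref{thm:one}).
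\item With \emph{two} variables, it is \cc{EXPSPACE}-hard to tell whether the least sufficient level is at most $2^{m^\varepsilon}$ or above $2^{m^{1-\varepsilon}}$.
It is \cc{PSPACE}-hard to tell whether it is at most $m$ or above $2^{m^{1-\varepsilon}}$.
Both results hold for a ground query, and also for an empty knowledge base (Theorem~\ref{thm:two}).
\item With \emph{three} variables, there is a fixed knowledge base for which it is \cc{EXPSPACE}-hard to distinguish ground clauses believed at a given binary level from those that are not even classically entailed (Theorem~\ref{thm:three}).
\end{itemize}
The other two columns combine our analysis of the decision procedure with the lower bound of \cite{CSS} and standard reductions.

Section~\ref{sec:logic} presents the logic and a decision procedure.
Section~\ref{sec:gadget} builds a gadget that reduces the number of variables to two.
Sections~\ref{sec:cc} and~\ref{sec:pc} contain the classical and the parameterized analysis.

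\section{The First-Order Logic of Limited Belief}\label{sec:logic}

The definitions below agree with \cite{CSS} on the quantifier-free language used there.
Variables, equality between names, and quantifiers are added following \cite{Sch}, with a single sort.

\subsection{The Language}

There are countably infinite supplies of variables, function symbols, and \emph{standard names}.
Two of the names are $0$ and $1$.
An \emph{argument} is a variable or a name.
A \emph{function term}, or just \emph{term}, has the form $f(a_1,\dots,a_j)$ for $j\ge0$ arguments.
An \emph{atom} is a \emph{function atom} $t=a$ or a \emph{name atom} $a=a'$, where $t$ is a term and $a,a'$ are arguments.
Literals are atoms and their negations.
Formulas are built from atoms with $\neg$, $\lor$, and $\exists$; the symbols $\ne,\land,\supset,\forall$ are abbreviations.
An expression without variables is \emph{ground}.
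For a sentence $\alpha$, the expression $\B k\alpha$ says that $\alpha$ is believed at level $k$.

A \emph{clause} is a disjunction of literals, which we also treat as a set.
A \emph{knowledge base} is a finite, possibly empty conjunction of universally closed clauses.
Its \emph{width} is the largest number of variables in one clause.
The \emph{width} of a query is the number of distinct variables in it, where a variable may be quantified repeatedly.

\subsection{The Semantics}

A ground name atom is true iff its two sides are the same name.
A ground clause $c$ is \emph{trivial} if it contains a true name literal.
Otherwise $c^\circ$ denotes the set of its function literals.
The set $\gnd(\KB)$ consists of the clauses $c^\circ$ for all nontrivial ground instances $c$ of clauses of $\KB$.

Let $n,n'$ be distinct names.
The literal $t=n$ is \emph{complementary} to $t\ne n$ and to $t=n'$, and this relation is symmetric.
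Every literal \emph{subsumes} itself, and $t=n$ also subsumes $t\ne n'$.
A clause $c$ subsumes $d$ if each literal of $c$ subsumes a literal of $d$.
\emph{Unit propagation} of $c$ with a unit clause $\ell$ deletes the literals complementary to $\ell$.
For a set $s$ of ground clauses of function literals, $\UP(s)$ is its closure under these two inferences, unit propagation and subsumption.
Truth in $s$ is given by the following rules.
\begin{enumerate}[itemsep=0pt]
\item For a clause $c$: $s\sat c$ iff $c$ is trivial or $c^\circ\in\UP(s)$.
\item If $\alpha\lor\beta$ is not a clause: $s\sat\alpha\lor\beta$ iff $s\sat\alpha$ or $s\sat\beta$.
\item $s\sat\neg(\alpha\lor\beta)$ iff $s\sat\neg\alpha$ and $s\sat\neg\beta$.
\item $s\sat\neg\neg\alpha$ iff $s\sat\alpha$.
\item $s\sat\exists x\,\alpha$ iff $s\sat\alpha[x/n]$ for some name $n$.
\item $s\sat\neg\exists x\,\alpha$ iff $s\sat\neg\alpha[x/n]$ for every name $n$.
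\item $s\sat\B0\alpha$ iff $s\sat\alpha$.
\item $s\sat\B{k+1}\alpha$ iff there is a ground term $t$ with $s\cup\{t=n\}\sat\B k\alpha$ for every name $n$.
\end{enumerate}
Truth is monotone in $\UP(s)$, and every sentence holds if $\UP(s)$ contains the empty clause.

We need an explicit description of $\UP(s)$.
Given a set $U$ of literals, say that $c$ \emph{supports} $d$ \emph{modulo} $U$ if each literal of $c$ is complementary to a member of $U$ or subsumes a literal of $d$.
Call $U$ \emph{closed} for $s$ if it contains every literal that some $c\in s$ supports modulo $U$.
Let $U(s)$ be the least closed set.

\begin{lem}\label{lem:up}
$d\in\UP(s)$ iff some $c\in s$ supports $d$ modulo $U(s)$.
\end{lem}
\begin{proof}
Let $D$ be the set of clauses so supported. Its unit clauses are exactly $U(s)$.
A clause supported modulo literals of $\UP(s)$ is obtained by propagation followed by subsumption.
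Hence the literals of $\UP(s)$ form a closed set, which gives $U(s)\subseteq\UP(s)$ and $D\subseteq\UP(s)$.
Conversely, $D$ contains $s$ and is closed under subsumption.
It is closed under propagation because a literal that subsumes a literal complementary to $\ell$ is itself complementary to $\ell$.
\end{proof}

In particular, if $\emptyset\notin\UP(s)$, then $U(s)$ mentions only terms that occur in $s$.

\subsubsection*{Classical Semantics}

A \emph{partial world} $\rho$ is a partial function from ground terms to names, and a \emph{world} is a total one.
We let $\rho\models t=n$ iff $\rho(t)$ is defined and equals $n$.
Connectives are classical, and quantifiers range over all names.
We write $\KB\models\alpha$ if every world that satisfies $\KB$ satisfies $\alpha$.

\begin{lem}\label{lem:sound}
If a partial world $\rho$ satisfies all clauses in $s$, and $s\sat\alpha$, then $\rho\models\alpha$.
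\end{lem}
\begin{proof}
Complementary literals are never both true in $\rho$, and subsumption preserves truth.
So $\rho$ satisfies $\UP(s)$, and the claim follows by induction along Rules 1--6.
\end{proof}

\subsection{The Reasoning Problem}

\begin{center}
\begin{tabular}{|rp{0.72\textwidth}|}
\hline
\multicolumn{2}{|l|}{Limited Belief Reasoning}\\
\emph{Instance:} & A knowledge base $\KB$ of width $u$, a sentence $\alpha$ of width $v$, a level $k$.\\
\emph{Problem:} & Decide whether $\gnd(\KB)\sat\B k\alpha$.\\
\hline
\end{tabular}
\end{center}
A set $s$ satisfies $\B0\KB$ iff $\gnd(\KB)\subseteq\UP(s)$.
By monotonicity, the problem therefore asks whether $\B0\KB\supset\B k\alpha$ is valid, as in \cite{CSS}.
We write $m=|\KB|+|\alpha|$ for the length in bits.

It is convenient to read Rule~8 as a Prover--Adversary game \cite{Pud}.
A \emph{position} is a finite partial world $\sigma$, identified with the unit clauses $t=\sigma(t)$.
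Play starts from the empty position.
In each round Prover \emph{splits} a ground term and Adversary answers with its value, repeating the old answer if there is one.
A position is \emph{decisive} if $\gnd(\KB)\cup\sigma\sat\alpha$.
Let $\lev(\KB,\alpha)$ be the least $k$ such that Prover can force a decisive position within $k$ rounds, or $\infty$ if there is none.
A ground term is \emph{relevant} if it is an instance of a term in $\KB$ or $\alpha$.

\begin{lem}\label{lem:game}
$\gnd(\KB)\sat\B k\alpha$ iff $\lev(\KB,\alpha)\le k$.
Restricting Prover to relevant terms does not change $\lev(\KB,\alpha)$.
If $\KB\not\models\alpha$, then $\lev(\KB,\alpha)=\infty$.
\end{lem}
\begin{proof}
The first claim holds because extensions of decisive positions are decisive, and giving a term two values yields the empty clause.

For the second, divide $\sigma$ into its relevant part $\sigma_0$ and the rest $\sigma_1$, and let $s=\gnd(\KB)\cup\sigma_0$.
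If $\emptyset\in\UP(s)$, both $\sigma_0$ and $\sigma$ are decisive.
Otherwise $U(s)$ together with the literals subsumed by members of $\sigma_1$ is closed for $s\cup\sigma_1$, since the two parts share no term.
By Lemma~\ref{lem:up}, $\UP(s)$ and $\UP(s\cup\sigma_1)$ then contain the same clauses over relevant terms.
So $\sigma$ is decisive iff $\sigma_0$ is, and Prover can skip an irrelevant split and invent its answer.

For the third, Adversary answers according to a world that satisfies $\KB\land\neg\alpha$, and Lemma~\ref{lem:sound} applies.
\end{proof}

Schwering's decidability proof \cite{Sch} rests on the symmetry between unmentioned names.
The next two lemmas use the same idea and keep track of time and space.

\begin{lem}\label{lem:zero}
Let $M$ be the total length of $\KB$, $\alpha$, and a position $\sigma$.
Whether $\sigma$ is decisive can be decided in time $M^{O(u+v+1)}$, and also in space $M^{O(u+1)}$.
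\end{lem}
\begin{proof}
Let $s=\gnd(\KB)\cup\sigma$, and let $N$ be the set of names in $\KB,\alpha,\sigma$.
Let $U_0=\emptyset$, and let $U_{i+1}$ consist of the literals supported modulo $U_i$, so that $U(s)=\bigcup_iU_i$.
A permutation of names that fixes $N$ pointwise preserves $s$, every $U_i$, and truth in $s$.

Call a literal \emph{local} if its term is an instance of a term in $\KB$ or is assigned by $\sigma$.
Support modulo $U_i$ depends only on the local members of $U_i$.
A local literal has at most $u+1$ names outside $N$, so local literals form $M^{O(u+1)}$ orbits.
We represent an orbit by renaming the outside names, in order of occurrence, to fixed new names.

Suppose we have a table of the local orbits in $U_i$.
To test whether a clause $d$ is supported, it suffices to try the members of $\sigma$ and the instances of $\KB$ over $N$, the names in $d$, and $u$ further names.
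To find a member of $U_i$ complementary to $\ell$, it suffices to try as right-hand sides the names in $N$, those in $\ell$, and one further name.
For $d$ of polynomial length this takes time $M^{O(u+1)}$.
We can thus compute successive tables until they stabilize, in total time $M^{O(u+1)}$.
By Lemma~\ref{lem:up}, the final table lets us evaluate Rule~1.

In Rules 5 and 6, let quantifiers range over $N$ and $v$ fixed new names.
A subformula $\exists x\,\beta$ has at most $v-1$ free variables, so one new name is always unused and represents all unmentioned names.
Recursive evaluation of $\alpha$ needs polynomial additional space.
Tabulating the instances of its subformulas and their negations gives the time bound.
\end{proof}

\begin{lem}\label{lem:proc}
Let $w=\max(u,v)$.
Limited Belief Reasoning can be decided in time $(m+k)^{O((k+1)(w+1))}$, and also in space $(m+k)^{O(u+1)}$.
\end{lem}
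\begin{proof}
Let $N$ be the names in $\KB$, $\alpha$, and the current position.
By Lemma~\ref{lem:game} and symmetry, Prover need only consider relevant terms over $N$ and $w$ new names.
Adversary need only consider these names and one more.
Each round adds at most $w+1$ names, so positions have length polynomial in $m+k$, and each player has $(m+k)^{O(w+1)}$ moves.
Search the game tree depth first and apply Lemma~\ref{lem:zero} at the leaves.
\end{proof}

\section{Two-Variable Gadget}\label{sec:gadget}

Our lower bounds come from knowledge bases in which Prover must expose a contradiction.
A position $\sigma$ \emph{violates} $\KB$ if some ground instance of a clause of $\KB$ has all its terms assigned and is false in $\sigma$.

Clauses can be moved from the knowledge base into the query as follows.
The \emph{denial} $\overline{\KB}$ is the disjunction, over the clauses $\forall\vec x\,(\ell_1\lor\dots\lor\ell_j)$ of $\KB$, of the sentences $\exists\vec x\,(\bar\ell_1\land\dots\land\bar\ell_j)$.
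Here $\bar\ell$ is $\ell$ with the opposite sign.
Variables are reused, so the width stays the same.
The denial of the empty knowledge base is $0=1$.

\begin{lem}\label{lem:forms}
Let $\KB=\KB_1\land\KB_2$, and consider the game for knowledge base $\KB_1$ and query $\overline{\KB_2}$.
A position that violates $\KB$ is decisive.
A position contained in a partial world that satisfies $\KB$ is not.
\end{lem}
\begin{proof}
A violated clause of $\KB_1$ propagates to the empty clause.
A violated clause of $\KB_2$ supplies witnesses for one disjunct of the query.
The last claim follows from Lemma~\ref{lem:sound}.
\end{proof}

A name is \emph{known} if it occurs in $\KB$ or has been given as an answer.
We call $\KB$ \emph{$D$-refutable} if, within $D$ rounds, Prover can force the violation of an instance over known names, while splitting only terms made of function symbols of $\KB$ and known names.

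The \emph{bit} of an assigned term is $1$ if its value is the name $1$, and $0$ otherwise.
We write $t\doteq1$ for $t=1$ and $t\doteq0$ for $t\ne1$.

The gadget represents individuals by $b$-bit codes.
A single name carries a record of a whole variable assignment and the resulting values of terms, so two variables suffice to compare records.
Prover's cost grows linearly in $b$, whereas Adversary can imitate an infinite model until the $2^b$ codes run out.
Imitating an infinite model inside a finite domain is the idea behind Riis's gap theorem \cite{Riis}.
Labeling elements with bit strings is familiar from lower bounds for two-variable logic \cite{Fur}, and we encode circuits as Tseitin does \cite{Tse}.

\begin{lem}\label{lem:gadget}
Let $\KB$ have length $m$, and let $b\ge\log_2m$ be a positive integer.
In time polynomial in $m+b$ one can compute a knowledge base $\KB^b$ of width two, with function symbols of arity at most two and length between $b$ and $O(m^2b\log(mb))$, such that:
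\begin{enumerate}[label=(\roman*)]
\item If $\KB$ is $D$-refutable, Prover can force a violation of $\KB^b$ in $O(m^2b(D+1))$ rounds.
\item If some world satisfies $\KB$ and $3m(k+2)\le2^b$, Adversary can ensure for $k$ rounds that the position is contained in a partial world satisfying $\KB^b$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $1\le r\le m$ at least as large as the width of $\KB$ and all arities in it.
Rename the variables of each clause to lie among $x_1,\dots,x_r$.
Let $\mathcal T$ consist of the terms in $\KB$ and a term $f(x_1,\dots,x_j)$ for each $j$-ary symbol $f$ of $\KB$.
A \emph{code} is a string of $b$ bits.
Fix distinct codes for the names in $\KB$.

A \emph{record} lists one code for each variable $x_i$, followed by one code for each $\tau\in\mathcal T$, called the \emph{value} of $\tau$.
It has at most $3m$ codes.
Its first $A=rb$ bits are its \emph{address}.
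A record gives a code to every argument in $\KB$ or $\mathcal T$, so it makes each literal of $\KB$ true or false by comparison of codes.
The \emph{key} of $\tau$ in a record consists of its function symbol and the codes of its arguments.
A pair $(R,R')$ of records is \emph{bad} if
\begin{itemize}[itemsep=0pt]
\item $R$ falsifies a clause of $\KB$, or
\item some $\tau$ in $R$ and some $\tau'$ in $R'$ have equal keys but different values.
\end{itemize}
Badness is computed by a circuit with $O(m^2b)$ gates of fan-in at most two.

The knowledge base $\KB^b$ has a unary symbol $\fn{bit}_p$ for each bit position $p$ of a record, unary symbols $\fn{sh}_0,\fn{sh}_1$, and a binary symbol $g$ for each gate.
Its clauses, for $i,j\in\{0,1\}$ and $1\le p<A$, are:
\begin{enumerate}[label=(G\arabic*),leftmargin=3.5em,itemsep=0pt]
\item $\fn{sh}_i(x)=y\supset\fn{bit}_A(y)\doteq i$;
\item $\fn{sh}_i(x)=y\land\fn{bit}_{p+1}(x)\doteq j\supset\fn{bit}_p(y)\doteq j$;
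\item for each gate $g$, the clauses stating that the bit of $g(x,y)$ is computed correctly from the bits of its inputs, where the circuit reads the records of $x$ and $y$ from their $\fn{bit}$ terms;
\item $g(x,y)\doteq0$ for the output gate $g$.
\end{enumerate}
Thus $\fn{sh}_i$ shifts the address left and appends $i$.
The size bounds are immediate.

\step{Proof of (i)}
We may assume that no violation occurs before the end of the strategy.
Prover can \emph{fetch} a record with any address $a_1\dots a_A$ in $O(mb)$ rounds.
Starting from $y_0=0$, she splits $\fn{sh}_{a_p}(y_{p-1})$ and calls the answer $y_p$, for $p=1,\dots,A$.
Then she splits all $\fn{bit}$ terms of $y_A$.
If the bit of $\fn{bit}_p(y_A)$ differs from $a_p$ for some $p\le A$, she fixes one such $p$ and splits
\[
\fn{bit}_A(y_p),\ \fn{bit}_{A-1}(y_{p+1}),\ \dots,\ \fn{bit}_p(y_A).
\]
Either the first bit differs from $a_p$, which violates (G1), or two consecutive bits differ, which violates (G2).
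So we may assume that every fetch succeeds.

Identify the codes with a set of $2^b$ names, each name of $\KB$ being identified with its own code.
Prover simulates her refutation of $\KB$.
When it splits a new term $f(n_1,\dots,n_j)$, she fetches a record whose address begins with $n_1,\dots,n_j$.
She uses the value of $f(x_1,\dots,x_j)$ in that record as the answer.
All known names of the simulated play are therefore codes.

After at most $D$ simulated rounds, an instance $c\theta$ of a clause $c$ is violated, where $\theta$ assigns codes to variables.
Prover fetches a record $R$ whose address agrees with $\theta$.
If every term $\tau$ of $c$ has in $R$ the simulated value of $\tau\theta$, then $(R,R)$ is bad.
Otherwise $R$ forms a bad pair with the record fetched for some $\tau\theta$.
In both cases she has names $n,n'$ whose records are fully assigned and form a bad pair.
She splits $g(n,n')$ for all gates $g$, and (G3) or (G4) is violated.
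The total is $O((D+1)mb+m^2b)$ rounds.

\step{Proof of (ii)}
Let the world $\rho$ satisfy $\KB$.
Adversary maintains a growing partial injection $\iota$ from codes to names.
Initially it maps the code of each name in $\KB$ to that name.
A record with address codes $a_1,\dots,a_r$ is \emph{faithful} if $\iota$ is defined on all its codes and maps the value of each $\tau\in\mathcal T$ to
\[
\rho\bigl(\tau[x_1/\iota(a_1),\dots,x_r/\iota(a_r)]\bigr).
\]
Faithfulness persists as $\iota$ grows.
No pair of faithful records is bad, since $\iota$ is injective and $\rho$ is a function that satisfies $\KB$.

Any address can be completed to a faithful record by adding at most $3m$ codes to the domain of $\iota$.
First map the address codes that are not yet in the domain to distinct names outside the range.
Then evaluate the terms in $\rho$, and give an unused code to each value that is not yet in the range.
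Since $m+3m(k+1)\le2^b$, this can be done $k+1$ times.

Adversary begins by constructing one faithful record and attaching it to every name.
He answers $\fn{bit}$ and gate terms with $0$ or $1$, according to the attached records and the circuit.
For a new term $\fn{sh}_i(n)$, he answers with a name $n'\ne n$ that has not occurred in the play.
He replaces the record of $n'$ by a faithful record whose address is that of $n$, shifted left with $i$ appended.
All other terms receive the answer $0$.
The record of a name never changes after the round in which the name first occurs.

At any time, extend the position by assigning \emph{all} $\fn{bit}$ and gate terms according to the current records.
Leave the unsplit $\fn{sh}_i$ terms undefined.
This partial world satisfies (G1)--(G3) by construction, and (G4) because all records are faithful.
\end{proof}

\section{Classical Complexity}\label{sec:cc}

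We now state the main result.
Hardness in this section refers to polynomial-time many-one reductions.

\begin{thm}\label{thm:main}
Let $u_0,v_0\in\mathbb N\cup\{\infty\}$, and restrict Limited Belief Reasoning to instances with $u\le u_0$ and $v\le v_0$.
\begin{enumerate}[label=(\roman*)]
\item With $k$ in binary, it is \cc{PSPACE}-complete if $u_0,v_0\le1$, and \cc{EXPSPACE}-complete otherwise.
\item With $k$ in unary, it is \cc{PSPACE}-complete if $u_0<\infty$, and \cc{EXPTIME}-complete otherwise.
\item For each constant $k$, it is in \cc{PTIME} if $u_0,v_0<\infty$, \cc{PSPACE}-complete if $u_0<\infty=v_0$, and \cc{EXPTIME}-complete if $u_0=\infty$.
\end{enumerate}
\end{thm}

We first bound the useful levels for one variable.
Then we prove a lower bound for three variables, transfer it to two with the gadget, and assemble the proof.

\subsubsection*{One Variable}

Without quantifiers, belief stabilizes once all terms in the instance have been split \cite{CSS}.
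A single variable already makes infinitely many terms relevant, but polynomially many splits still suffice.

\begin{thm}\label{thm:one}
If $u,v\le1$, then $\lev(\KB,\alpha)\le3m^3$ or $\lev(\KB,\alpha)=\infty$.
\end{thm}
\begin{proof}
Call the variable $x$, and let $N$ be the set of names in $\KB$ and $\alpha$.
Let $G$ be the set of relevant terms whose arguments all lie in $N$.
For $a\notin N$, let $L_a$ be the set of relevant terms that contain $a$.
These sets partition the relevant terms, with $|G|\le m^2$ and $|L_a|\le m$.
The instance of a clause at $a\notin N$ has all its terms in $G\cup L_a$.

Prover splits all of $G$.
Let $S$ be the set of answers outside $N$.
She picks a name $a\notin N\cup S$ and splits all of $L_n$ for each $n\in S\cup\{a\}$.
This takes at most $m^2+(m^2+1)m\le3m^3$ rounds.
Suppose that some resulting position $\sigma$ is not decisive.
We show that $\lev(\KB,\alpha)=\infty$.

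For $n\notin N\cup S$, let $\pi_n$ exchange $a$ and $n$.
It fixes $\sigma|_G$ and maps $L_a$ onto $L_n$.
For a finite set $X\ni a$ of names outside $N\cup S$, define
\[
\sigma_X=\sigma\cup\bigcup_{n\in X}\pi_n(\sigma|_{L_a}),\qquad s_X=\gnd(\KB)\cup\sigma_X.
\]
Call the names in $N\cup S\cup X$ \emph{touched}.
Call a literal \emph{verified} if a member of $\sigma_X$ subsumes it.
For untouched $e$, let $r_e$ consist of $\sigma|_G$ and the clauses of $\gnd(\KB)$ obtained by substituting $e$ for $x$.
The set $r_e$ does not depend on $X$.
Since $\sigma$ is not decisive, $\emptyset\notin\UP(\gnd(\KB)\cup\sigma)$, and hence $\emptyset\notin\UP(r_e)$.

\step{Claim}
A clause $d$ is in $\UP(s_X)$ iff it has a verified literal, or there is an untouched $e$ such that $d\in\UP(r_e)$ and $d$ mentions a term in $L_e$.

\step{Proof of the claim}
The if direction is monotonicity.
For the converse, first consider a nontrivial instance of a clause of $\KB$ at a name in $N\cup S\cup\{a\}$.
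All its terms are assigned by $\sigma$.
It has a verified literal, since otherwise it would propagate to the empty clause.
Applying $\pi_n$ shows the same for instances at $n\in X$.

Next, $U(r_e)$ mentions only terms in $G\cup L_e$.
Its literals on $G$ are exactly the verified ones, since any other would be complementary to a member of $\sigma|_G$.
Let $U^*$ consist of the verified literals and all sets $U(r_e)$ for untouched $e$.
On terms assigned by $\sigma_X$, this set contains only verified literals.
On $G\cup L_e$, it agrees with $U(r_e)$.

Suppose that $c\in s_X$ supports $d$ modulo $U^*$.
If $c$ has a verified literal, that literal is complementary to no member of $U^*$.
So it subsumes a literal of $d$, which is then verified too.
Otherwise $c\in r_e$ for some untouched $e$, and $d\in\UP(r_e)$ by Lemma~\ref{lem:up}.
As $\emptyset\notin\UP(r_e)$, some literal of $c$ is complementary to no member of $U(r_e)$.
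Being unverified, it cannot be on $G$.
So it is on $L_e$, and it subsumes a literal of $d$.

Taking $d$ to be a literal shows that $U^*$ is closed for $s_X$.
Thus $U(s_X)\subseteq U^*$, and the claim follows from Lemma~\ref{lem:up}.

\step{Proof of the theorem}
Divide the names into \emph{kinds}: each name in $N\cup S$ is a kind of its own, $X$ is one kind, and the untouched names are one kind.
Let $c$ be a clause over the atoms of $\alpha$.
We check that whether $s_X\sat c[x/n]$ depends only on the kind of $n$, and not otherwise on $n$ or $X$.
This is clear for the triviality of $c[x/n]$, so assume that it is nontrivial.

For touched $n$, the claim says that $c[x/n]$ holds iff it has a verified literal.
If $n\in N\cup S$, this is determined by $\sigma$.
If $n\in X$, then $\pi_n$ reduces it to the case $n=a$.
For untouched $n$, the claim says that $c[x/n]$ holds iff $c[x/n]^\circ\in\UP(r_n)$.
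This condition is the same for any two names $n,n'\notin N\cup S$, because exchanging them maps $r_n$ to $r_{n'}$.

Every kind is nonempty for every $X$.
By induction along Rules 2--6, the same independence holds for all subformulas of $\alpha$ and their negations.
Since $\sigma_{\{a\}}=\sigma$ is not decisive, no $\sigma_X$ is.
The union of all $\sigma_X$ assigns every relevant term, and each finite part of it lies in some $\sigma_X$.
Adversary answers according to this union and never reaches a decisive position.
\end{proof}

\subsubsection*{Three Variables}

We use the theorem of Chandra, Kozen, and Stockmeyer \cite{CKS} that alternating polynomial time equals \cc{PSPACE} and alternating exponential time equals \cc{EXPSPACE}.
Our alternating machines have one tape with cells $1,2,\dots$; the head starts on cell $1$ and never moves to its left.
In each step the existential player chooses a bit $i$, then the universal player chooses a bit $j$, and together these determine the transition.
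Ordinary existential and universal states ignore one of the bits.
Halting configurations repeat forever.

As usual, a configuration is a sequence of cell contents over a finite alphabet, with the state written into the scanned cell.
We add a permanently blank cell $0$.
The \emph{window} at $p\ge1$ is the triple of contents of cells $p-1,p,p+1$.
A function $F_{ij}$ of this window gives the next content of cell $p$.

\begin{lem}\label{lem:atm}
For each alternating machine $M$ there is a knowledge base $\KB_M$ of width three with the following property.
From a word $\omega$ of length $h\ge2$, one can compute in polynomial time a conjunction $\DB_\omega$ of ground atoms, of length $O(h\log h)$, such that:
\begin{enumerate}[label=(\roman*)]
\item If $M$ accepts $\omega$ within $T\ge h$ steps, then $\KB_M\land\DB_\omega$ is $O(T^2)$-refutable.
\item If $M$ does not accept $\omega$, then some world satisfies $\KB_M\land\DB_\omega$.
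\end{enumerate}
\end{lem}
\begin{proof}
Take distinct new names $\fn{start},n_1,\dots,n_{h+1}$ and one name for each possible window.
The term $\fn{win}(x,y)$ stands for the window of configuration $x$ at cell $y$.
The clauses of $\KB_M$, for windows $W,W'$ and bits $i,j$, are:
\begin{enumerate}[label=(M\arabic*),leftmargin=3.5em,itemsep=1pt]
\item $\bigvee_W\fn{win}(x,y)=W$, over the $W$ whose middle entry has no accepting state;
\item $\fn{win}(x,n_1)\ne W$, if the left entry of $W$ is not blank;
\item $\fn{succ}(y)=z\land\fn{win}(x,y)=W\supset\fn{win}(x,z)\ne W'$, if the last two entries of $W$ differ from the first two of $W'$;
\item $\fn{win}(\fn{start},y)\ne W$, if the middle entry of $W$ is blank and the right one is not;
\item $\fn{next}_i(x)=z\land\fn{pick}_i(x)\doteq j\land\fn{win}(x,y)=W\supset\fn{win}(z,y)\ne W'$, if the middle entry of $W'$ is not $F_{ij}(W)$.
\end{enumerate}
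The atoms of $\DB_\omega$ are $\fn{succ}(n_p)=n_{p+1}$ for $1\le p\le h$, and $\fn{win}(\fn{start},n_p)=W_p$ for $1\le p\le h+1$.
Here $W_p$ is the window at $p$ of the initial configuration $C_0$.

\step{Proof of (i)}
We describe Prover's strategy and suppose, for a contradiction, that it produces no violation of an instance over known names.
She first splits the terms of $\DB_\omega$, and must receive the stated values.
Let $K=2T+1$.
She extends the sequence of names to $n_1,\dots,n_K$ by splitting $\fn{succ}(n_p)$ and calling the answer $n_{p+1}$.
These names need not be distinct.

She now builds names $a_0=\fn{start},a_1,\dots$ and configurations $C_0,C_1,\dots$.
At stage $t$ she splits $\fn{win}(a_t,n_p)$ for all $p\le K$.
By (M1), the answers are windows.
The invariant is that for $p\le K-t$, the middle entry of $\fn{win}(a_t,n_p)$ is the content of cell $p$ in $C_t$.
For $t=0$ this follows from $\DB_\omega$ up to the blank cell $h+1$, and from (M4) and (M3) beyond it.

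Given the invariant at $t$, clauses (M2) and (M3) imply that the whole window is correct for $p\le K-t-1$.
Prover takes the move $i$ of an existential strategy that accepts within $T$ steps.
She splits $\fn{pick}_i(a_t)$ to obtain a bit $j$, and $\fn{next}_i(a_t)$ to obtain $a_{t+1}$.
Let $C_{t+1}$ be the successor of $C_t$ under $i,j$.
Then (M5) gives the invariant at $t+1$.

Some $C_t$ with $t\le T$ is accepting, and its head is on a cell $p\le t+1\le K-t$.
This violates (M1).
The strategy takes $O(T^2)$ rounds and uses only known names.

\step{Proof of (ii)}
Call a configuration \emph{losing} if it is reachable from $C_0$ and the existential player cannot force acceptance from it.
Then $C_0$ is losing, and no losing configuration is accepting.
For each losing configuration and each $i$, some $j$ leads to a losing successor.

Extend $n_1,\dots,n_{h+1}$ to an enumeration $n_1,n_2,\dots$ of all names without repetition.
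Fix a surjection $C$ from the names onto the losing configurations, with $C(\fn{start})=C_0$.
Let $\fn{succ}(n_p)$ be $n_{p+1}$, and let $\fn{win}(a,n_p)$ be the window of $C(a)$ at $p$.
Let $\fn{pick}_i(a)$ be a bit $j$ that leads from $C(a)$ to a losing successor, and let $\fn{next}_i(a)$ be a name that $C$ maps to this successor.
Any world with these values satisfies (M1)--(M5) and $\DB_\omega$.
\end{proof}

\begin{thm}\label{thm:three}
There is a fixed knowledge base $\KB$ of width three such that, given a ground clause $\alpha$ and $k$ in binary, it is \cc{EXPSPACE}-hard to distinguish $\lev(\KB,\alpha)\le k$ from $\KB\not\models\alpha$.
There is also a fixed $\KB$ of width three for which $\lev(\KB,\alpha)<\infty$ is undecidable for ground clauses $\alpha$.
\end{thm}
\begin{proof}
Let $M$ decide an \cc{EXPSPACE}-complete language in alternating time $T=2^{h^q}$, for a constant $q$.
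Take $\KB=\KB_M$ and $\alpha=\overline{\DB_\omega}$, which is a ground clause.
Let $k$ be the $O(T^2)$ bound of Lemma~\ref{lem:atm}; it has polynomially many bits.
Lemmas~\ref{lem:forms} and~\ref{lem:atm} give the first claim.
For the second, let $M$ accept the halting problem and also use Lemma~\ref{lem:game}.
\end{proof}

\subsubsection*{Two Variables}

The gadget carries the lower bound over to two variables and preserves a large gap.

\begin{thm}\label{thm:two}
Fix $0<\varepsilon<1/2$.
Given $\KB$ and $\alpha$ of total length $m$,
\begin{enumerate}[label=(\roman*)]
\item it is \cc{EXPSPACE}-hard to distinguish $\lev(\KB,\alpha)\le2^{m^\varepsilon}$ from $\lev(\KB,\alpha)>2^{m^{1-\varepsilon}}$;
\item it is \cc{PSPACE}-hard to distinguish $\lev(\KB,\alpha)\le m$ from $\lev(\KB,\alpha)>2^{m^{1-\varepsilon}}$.
\end{enumerate}
Both statements hold when $\KB$ has width two and $\alpha$ is $0=1$.
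They also hold when $\KB$ is empty and $\alpha$ is an existential sentence of width two.
Function symbols of arity at most two suffice.
\end{thm}
\begin{proof}
Let $M$ decide the language to be reduced in alternating time $T$, where $T=2^{h^q}$ in case (i) and $T=h^q$ in case (ii), for an integer $q\ge1$.
Fix an integer $e$ with $e\varepsilon>2q+3$.
Given $\omega$ of length $h$, put $b=h^e$ and
\[
\KB'=(\KB_M\land\DB_\omega)^b.
\]
Output either $\KB'$ with the query $0=1$, or the empty knowledge base with the query $\overline{\KB'}$.
Lemma~\ref{lem:forms} applies to both.
Finitely many words can be handled by table lookup, so assume that $h$ is large.

The input to the gadget has length $O(h\log h)$.
By Lemmas~\ref{lem:gadget} and~\ref{lem:atm}, the output has length $b\le m\le h^3b$, and its level satisfies
\[
\lev\le h^3bT^2\ \text{ if $M$ accepts $\omega$},\qquad \lev>2^{b/2}\ \text{ otherwise}.
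\]
In case (i), we have $h^3bT^2=2^{O(h^q)}\le2^{h^{e\varepsilon}}\le2^{m^\varepsilon}$.
In case (ii), repeat a clause of $\KB'$ until $m\ge h^{2q+3}b=h^3bT^2$; this preserves both bounds on the level.
In either case $m=O(h^{e+2q+3})$.
Since $(e+2q+3)(1-\varepsilon)<e$, we get $m^{1-\varepsilon}\le b/2$ for large $h$.
\end{proof}

Chen, Saffidine, and Schwering observed that limiting belief can raise the complexity of reasoning, in their case from \cc{co-NP} to \cc{PSPACE}.
With two variables, the same happens one exponential higher.

\begin{prop}\label{prop:classical}
For $u,v\le2$, deciding $\KB\models\alpha$ is in \cc{co-NEXPTIME}.
\end{prop}
\begin{proof}
Satisfiability of relational two-variable logic with equality and counting quantifiers is in \cc{NEXPTIME} \cite{PH}.
We translate $\varphi=\KB\land\neg\alpha$, written with variables $x,y$, into that logic.
Represent the set $N$ of names in $\varphi$ by disjoint singleton predicates.
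Force the domain to be infinite by requiring a new binary predicate to be the graph of a total, injective, non-surjective function.

A relevant term contains at most two distinct names outside $N$.
Replacing them by placeholders, in order of first occurrence, gives its \emph{shape}.
There are polynomially many shapes $\tau$.
If $\tau$ has no placeholder, represent its value by a predicate with axiom $\exists^{=1}y\,V_\tau(y)$.
If it has one, use a predicate with axiom $\forall x\exists^{=1}y\,V_\tau(x,y)$.
If it has two, both variables of $\varphi$ are occupied by them, so the value can only be compared with these two arguments or a name in $N$.
Use $|N|+2$ disjoint binary predicates to record which of these, if any, is the value.

Replace each atom of $\varphi$ by a case distinction on which of $x,y$ equal each other or members of $N$.
There are polynomially many cases.
In each, a name atom has a fixed truth value, and a function atom has a fixed shape and is expressed by one of the above predicates.
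For shapes with at most one placeholder, a right-hand side in $N$ is expressed by quantifying the spare variable.

A world satisfying $\varphi$ yields a model of the translation.
Conversely, a satisfiable translation has a countably infinite model, whose domain we identify with the names, respecting $N$.
Read the values of relevant terms from the predicates, choosing any other name when none of the $|N|+2$ alternatives holds.
This gives a world satisfying $\varphi$.
\end{proof}

Consequently, unless $\cc{NEXPTIME}=\cc{EXPSPACE}$, the gap between belief and classical non-entailment in Theorem~\ref{thm:three} cannot be obtained with two variables.

\subsubsection*{Completing the Classification}

The remaining lower bound is the standard simulation of Turing machines in Datalog; see \cite{DEGV}.
We recall it to count the variables.

\begin{lem}\label{lem:datalog}
Fix a deterministic one-tape machine.
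Suppose that it halts on a word of length $h$ within $(h+2)^j-3$ steps.
In time polynomial in $h+j$ one can compute $\KB$ of width $O(j)$ and a ground atom $\alpha$ such that $\lev(\KB,\alpha)$ is $0$ if the word is accepted and $\infty$ otherwise.
\end{lem}
\begin{proof}
Write times and cells as $j$-tuples over $h+2$ digit names.
Facts list the digits and their successors.
One Horn rule per carry position defines the successor relation $S$ on tuples.
Let $C_\gamma(\vec t,\vec p)$ say that cell $\vec p$ contains $\gamma$ at time $\vec t$.
Facts describe the initial cells up to $h+1$, an auxiliary predicate propagated along $S$ marks the later cells as initially blank, and two rules keep the first and last cell blank.
For each window $(\gamma,\gamma',\gamma'')$ with next middle entry $\delta$, add
\[
S(\vec t,\vec t')\land S(\vec p,\vec p')\land S(\vec p',\vec p'')\land C_\gamma(\vec t,\vec p)\land C_{\gamma'}(\vec t,\vec p')\land C_{\gamma''}(\vec t,\vec p'')\supset C_\delta(\vec t',\vec p').
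\]
Finally, any accepting cell content implies a goal atom $\alpha$.
By induction on time, the least model describes the run, so it contains $\alpha$ iff the word is accepted.

Read each atom $P(\vec a)$ as $P(\vec a)=1$.
Unit propagation derives every atom of the least model.
If $\alpha$ is not among them, the world that assigns $1$ on the least model and $0$ elsewhere satisfies $\KB\land\neg\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat the three parts together.

\step{Membership}
The space bound $(m+k)^{O(u+1)}$ of Lemma~\ref{lem:proc} is at most exponential for binary $k$.
It is polynomial when $u$ is bounded and $k$ is unary or constant.
If $u,v\le1$, Theorem~\ref{thm:one} lets us replace $k$ by $\min(k,3m^3)$, so polynomial space suffices for binary $k$ too.
The time bound of Lemma~\ref{lem:proc} is at most exponential for unary or constant $k$, and polynomial when $k,u,v$ are all bounded.

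\step{Hardness}
The quantifier-free problem is \cc{PSPACE}-hard \cite{CSS}.
By Theorem~\ref{thm:one}, this holds for either encoding of $k$.
If $u_0\ge2$ or $v_0\ge2$, then \cc{EXPSPACE}-hardness for binary $k$ follows from Theorem~\ref{thm:two}(i) with $\varepsilon=1/3$ and $k=2^{\lceil\sqrt m\rceil}$.
If $u_0=\infty$, Lemma~\ref{lem:datalog} with $j$ polynomial in $h$ gives \cc{EXPTIME}-hardness at every level.

Finally, let $v_0=\infty$.
Turn a quantified Boolean formula into a query by replacing each propositional atom $x$ by the name atom $x=1$, and take the empty knowledge base.
If the formula is true, Rules 1--6 make the query hold at level $0$.
If it is false, the level is $\infty$ by Lemma~\ref{lem:game}.
This gives \cc{PSPACE}-hardness at every level.
\end{proof}

\section{Parameterized Complexity}\label{sec:pc}

We use the machine characterizations of Chen, Flum, and Grohe \cite{CFG}.
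A problem with parameter $\kappa$ is in \cc{AW[P]} iff an alternating random access machine decides it in $f(\kappa)\cdot\mathrm{poly}$ steps, at most $g(\kappa)$ of them guesses, with register indices and contents bounded by $f(\kappa)\cdot\mathrm{poly}$.
Here $f$ and $g$ are computable.
Allowing only existential guesses gives \cc{W[P]}.
The class \cc{XP} consists of the problems decidable in time $h^{f(\kappa)}+f(\kappa)$ on inputs of length $h$, for computable $f$.
Completeness refers to fpt-reductions.

The first result shows that the \cc{AW[P]} and \cc{W[P]} classifications of \cite{CSS} extend to every fixed width.

\begin{prop}
For any fixed finite bounds on $u$ and $v$, Limited Belief Reasoning with parameter $k$ is \cc{AW[P]}-complete.
It is \cc{W[P]}-complete if the number of names in $\KB$ and $\alpha$ is also a parameter.
\end{prop}
\begin{proof}
\emph{Membership.}
In the procedure of Lemma~\ref{lem:proc}, each player has a number of moves polynomial in $m+k$.
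An alternating machine guesses the indices of the $2k$ moves and then applies Lemma~\ref{lem:zero} in polynomial time.
If the instance has $\nu$ names, Adversary has at most $\nu+k(w+1)$ answers in each round.
Looping over them removes the universal guesses, and the number of existential guesses remains bounded in terms of $k$ and $\nu$.

\step{Hardness}
Both lower bounds hold already without quantifiers \cite{CSS}.
\end{proof}

\begin{prop}
Limited Belief Reasoning with parameters $k$, $u$, and $v$ is \cc{XP}-complete.
Hardness holds already for $k=v=0$.
\end{prop}
\begin{proof}
\emph{Membership} follows from the time bound of Lemma~\ref{lem:proc}.

\step{Hardness}
Any problem in \cc{XP} is decided by a one-tape machine within $(h+2)^j-3$ steps, where $j$ is computable from the parameter.
Lemma~\ref{lem:datalog} is then an fpt-reduction.
\end{proof}

\section{Conclusion}

For binary belief levels, the \cc{PSPACE} bound for quantifier-free reasoning extends to one variable and no further.
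A second variable, in the knowledge base or in the query, makes the problem \cc{EXPSPACE}-complete, and even a rough estimate of the necessary level is then \cc{EXPSPACE}-hard to obtain.
For unary levels, polynomial space suffices whenever the knowledge base has bounded width.

Whether a query is believed at \emph{some} level is decidable for one variable by Theorem~\ref{thm:one}, and undecidable for three by Theorem~\ref{thm:three}.
We leave this question open for two variables.
It would also be useful to know how the classification changes under nested beliefs, and under the semantics of \cite{LL19,LL20,LL26}.

\end{document}
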